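# Proximal Point Imitation Learning without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the error propagation theorem of Viano, Kamoutsi, Neu, Krawczuk and Cevher for proximal point imitation learning in linear MDPs. The original analysis constructs the exact proximal iterate by Lagrangian duality and measures how far the algorithm strays from it. We instead compare the critic's output with an explicit competitor, obtained by evaluating the current policy. The comparison needs only Jensen's inequality, and two substitutions in it give a bound that telescopes. The coefficient of the optimization errors improves from order $1/\beta$ to the optimal order $1/\sqrt\beta$, where $\beta$ is the feature excitation constant. We also repair an undefined symbol and a missing constant factor in the printed statement, and justify both changes by examples.

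## 1 Introduction

We study the proximal point imitation learning algorithm P²IL of Viano et al. [1], in which

1. The expert's demonstrations are summarized by an empirical feature expectation vector.
2. A critic approximately maximizes a concave objective over cost and $Q$-function parameters.
3. An actor reweights the current policy by the exponential of that $Q$-function.

The main theorem of [1], their Theorem 1, bounds the distance to the expert in terms of the critic's optimization errors. Its proof goes through the ideal update that an exact critic would produce. That update is identified by Lagrangian duality and a minimax theorem. It is then compared with the actual update through optimality conditions, a Bregman projection, Pinsker's inequality, and a lemma from [2] relating two kinds of relative entropy.

**Our contributions:** We replace all of these steps by one inequality for the critic's objective (Proposition 1), which has two free vector parameters. One choice of the parameters bounds the loss of the new policy. Another bounds the defect in the telescoping sum. The resulting bound (Theorem 1) has a smaller error coefficient than that of [1] and holds under a weaker excitation assumption. The only outside tools are Jensen's inequality, Hoeffding's lemma and, for the expert data, two standard concentration inequalities.

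**Related Literature.** The closest works are [1] and the analysis of Q-REPS by Bas-Serrano et al. [2], on which [1] builds. We keep their mirror descent identity (Lemma 1) and their telescoping sum. Pacchiano et al. [3] deduce approximate feasibility from near-optimality of the dual for a single step of tabular REPS, using smoothness and bounds on the dual variables. Later work on imitation in linear MDPs [4, 5] removes exploration assumptions by changing the algorithm. We know of no proof of the P²IL theorem other than the original one.

Our competitor combines familiar devices. Applying Jensen's inequality to simplex-valued features goes back to iterative scaling [6], and the logarithmic transform of a value function is used in linearly solvable MDPs [7]. A step by half a log-ratio, which gains a squared Hellinger distance, appears in boosting [8] and matrix balancing [9].

## 2 Background

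### 2.1 Markov Decision Processes

Consider an MDP with finite state and action sets $\mathcal S,\mathcal A$, transition matrix $P$, initial distribution $\nu_0$ and discount factor $\gamma\in(0,1)$. A stationary policy $\pi$ has occupancy measure
$$\mu_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi_{\nu_0}[s_t=s,\ a_t=a].$$
Telescoping this series gives, for every $V\in\mathbb R^{\mathcal S}$,
$$\sum_{s,a}\mu_\pi(s,a)\big(V(s)-\gamma (PV)(s,a)\big)=(1-\gamma)\langle\nu_0,V\rangle. \tag{1}$$

Let $\Phi$ be a feature matrix with rows $\phi(s,a)\in\mathbb R^m$.

**Assumption 1 (Linear MDP).** We have $P=\Phi M$, and all rows of $\Phi$ and $M$ are probability vectors.

We take $m\ge2$, since for $m=1$ all policies have the same cost. We do not need the column normalization of $\Phi$ mentioned in [1], which together with Assumption 1 would force $|\mathcal S||\mathcal A|\le m$. Logarithms, exponentials, roots and ratios of vectors are taken entrywise.

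### 2.2 Imitation Learning

The feature expectation vector of $\pi$ is the probability vector $\rho(\pi)=\Phi^\top\mu_\pi$. For the expert $\pi_{\rm E}$ we write $\rho_{\rm E}$. Cost weights range over a compact convex set $\mathcal W\subseteq[-1,1]^m$, and
$$d_{\mathcal C}(\pi,\pi_{\rm E})=\max_{u\in\mathcal W}\langle\rho(\pi)-\rho_{\rm E},u\rangle.$$
The two choices of $\mathcal W$ in [1] are the probability simplex and the Euclidean unit ball. From $n_{\rm E}$ independent expert trajectories of length $H$, the learner computes
$$\hat\rho=\frac{1-\gamma}{n_{\rm E}}\sum_{l=1}^{n_{\rm E}}\sum_{t=0}^H\gamma^t\phi(s_t^l,a_t^l).$$

We use the relative entropy $D(p\|q)=\langle p,\log(p/q)\rangle$ and the conditional relative entropy $\mathcal H(\pi\|\pi')=\langle\mu_\pi,\log(\pi/\pi')\rangle$. Both are nonnegative.

## 3 A Soft-Minimum Viewpoint

For a probability vector $p$ and $r>0$, define the soft minimum
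$$L^r_p(x)=-\frac1r\log\langle p,e^{-rx}\rangle.$$
It is concave and entrywise nondecreasing in $x$. By Jensen's inequality, it is nonincreasing in $r$. Hoeffding's lemma [10] states that
$$L^r_p(x)\ge\langle p,x\rangle-\frac{rt^2}{2}\qquad\text{whenever }\|x\|_\infty\le t. \tag{2}$$
Directly from the definition,
$$L^r_p(z+x)=L^r_p(z)+L^r_q(x),\qquad\text{where } q(i)\propto p(i)e^{-rz(i)}. \tag{3}$$

## 4 Proximal Point Imitation Learning

Fix step sizes $\eta,\alpha>0$ and put $\kappa=\alpha/(1-\gamma)$. The algorithm starts from the uniform policy $\pi_0$, and we write $\rho_k=\rho(\pi_k)$. At iteration $k$, define for all $w,\theta\in\mathbb R^m$
$$V^k_\theta(s)=L^\alpha_{\pi_{k-1}(\cdot|s)}\big((\Phi\theta)(s,\cdot)\big),\qquad \boldsymbol\delta^k_{w,\theta}=w+\gamma MV^k_\theta-\theta,$$
$$\mathcal G_k(w,\theta)=L^\eta_{\rho_{k-1}}\big(\boldsymbol\delta^k_{w,\theta}\big)+(1-\gamma)\langle\nu_0,V^k_\theta\rangle-\langle\hat\rho,w\rangle.$$
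This is the logistic policy evaluation objective of [1]. It is concave, because soft minima are concave and nondecreasing and $M$ has nonnegative entries. Also $\mathcal G_k(0,0)=0$.

The critic returns a pair $(w_k,\theta_k)\in\mathcal W\times\mathbb R^m$, by any method. Its error is
$$\epsilon_k=\mathcal G_k^\star-\mathcal G_k(w_k,\theta_k),\qquad \mathcal G_k^\star=\sup_{\mathcal W\times\mathbb R^m}\mathcal G_k.$$
Abbreviate $V_k=V^k_{\theta_k}$ and $\boldsymbol\delta_k=\boldsymbol\delta^k_{w_k,\theta_k}$. The actor sets
$$\pi_k(a|s)=\pi_{k-1}(a|s)\,e^{-\alpha(\langle\phi(s,a),\theta_k\rangle-V_k(s))}.$$
The output $\hat\pi_K$ is the uniform mixture of $\pi_1,\dots,\pi_K$, so $\rho(\hat\pi_K)=\frac1K\sum_k\rho_k$.

For the analysis, define the probability vector $\lambda_k(i)\propto\rho_{k-1}(i)e^{-\eta\boldsymbol\delta_k(i)}$. The following inequality describes what the critic could have achieved after a change of cost weights.

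**Proposition 1.** *Under Assumption 1, for all $x,y\in\mathbb R^m$ there is $\theta\in\mathbb R^m$ such that*
$$\mathcal G_k(w_k+x+y,\theta)\ \ge\ \mathcal G_k(w_k,\theta_k)+L^\eta_{\lambda_k}(x)+L^\kappa_{\rho_k}(y)-\langle\hat\rho,x+y\rangle.$$

The proof, in Appendix A, writes down $\theta$ explicitly.

### 4.1 Theoretical Analysis

**Assumption 2.** There is $\beta>0$ with $\rho_k(i)\ge\beta$ for all $i\in[m]$ and $k\in[K]$.

In [1] it is assumed that $\mathbb E_{\mu_{\pi_k}}[\phi\phi^\top]\succeq\beta I$. This implies Assumption 2, because $\beta\le\mathbb E[\phi_i^2]\le\mathbb E[\phi_i]=\rho_k(i)$.

Set
$$C_0=\frac2\eta\sqrt{\frac{\max\{\eta,\kappa\}}{\beta}}+\sqrt{2\kappa},$$
$$R_K(\pi)=\frac1K\left(\frac{D(\rho(\pi)\|\rho_0)}\eta+\frac{\mathcal H(\pi\|\pi_0)}\alpha+C_0\sum_{k=1}^K\sqrt{\epsilon_k}+\sum_{k=1}^K\epsilon_k\right).$$
Let $c_{\mathcal W}=2$ for the simplex. For any other $\mathcal W$, let $c_{\mathcal W}$ be twice its Euclidean diameter, so that $c_{\mathcal W}=4$ for the ball.

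**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\pi^\star$ be any policy with $d_{\mathcal C}(\pi^\star,\pi_{\rm E})\le0$, such as the expert or a minimizer of $d_{\mathcal C}(\cdot,\pi_{\rm E})$. If*
$$n_{\rm E}\ge\frac{2\log(2m/\delta)}{\varepsilon^2}\qquad\text{and}\qquad H\ge\frac{\log(1/\varepsilon)}{1-\gamma},$$
*then with probability at least $1-\delta$,*
$$d_{\mathcal C}(\hat\pi_K,\pi_{\rm E})\le R_K(\pi^\star)+c_{\mathcal W}\,\varepsilon.$$

The proof is in Appendix B. The bound printed in [1, Theorem 1] is
$$\frac1K\Big(\frac{\log d}\eta+\frac{\log|\mathcal A|}\alpha+C\sum_k\sqrt{\epsilon_k}+\sum_k\epsilon_k\Big)+\varepsilon,\qquad C=\frac{\sqrt{2\kappa}+\sqrt{8\eta}}{\beta\eta}+3\sqrt{2\kappa}.$$
We compare the two term by term.

**Optimization errors.** Since $\beta\le1/m\le1/2$, we have $2/\sqrt\beta\le\sqrt2/\beta$, and hence $C_0\le C$. The order $\beta^{-1/2}$ cannot be improved (Example 1 in Appendix C).

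**Initialization.** The symbol $d$ is not defined in [1]. When that paper restates its theorem, in the proof of its Corollary 1, it uses exactly the two divergences in $R_K(\pi^\star)$. They are at most $\log d$ and $\log|\mathcal A|$ respectively, with $d=1/\min_i\rho_0(i)$. This gives $d=m$ when $\rho_0$ is uniform. Reading $d=m$ in general makes the printed bound false (Example 2).

**Expert data.** The printed bound lacks a constant factor in front of $\varepsilon$, and without one it is false for both the simplex and the ball (Example 3). The term $+\varepsilon$ is recovered by using $\varepsilon/c_{\mathcal W}$ in the conditions on $n_{\rm E}$ and $H$.

The deterministic inequality underlying the original result [1, Theorem 3] needs no repair. Theorem 2 in Appendix B proves it for every comparator policy, with $C_0$ in place of $C$.

## 5 Discussion and Outlook

Error propagation for P²IL follows from testing the critic's output against explicit competitors. The proof does not use the existence of a maximizer, a bound on $\theta_k$, or the proximal interpretation of the update. We have not revisited the separate analysis of the stochastic gradient subroutine [1, Theorem 2]. Any bound on $\epsilon_k$ can be inserted in Theorem 1.

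Proposition 1 relies on the rows of $\Phi$ and $M$ being probability vectors, as assumed in [1]. It would be interesting to find a comparable competitor for signed features.

## A Proof of Proposition 1

Evaluate $\pi_k$ on the positive cost $\Phi e^{-\kappa y}$, and set
$$v(s)=(1-\gamma)\,\mathbb E^{\pi_k}_s\sum_{t\ge0}\gamma^t\langle\phi(s_t,a_t),e^{-\kappa y}\rangle,\qquad g=(1-\gamma)e^{-\kappa y}+\gamma Mv.$$
Both vectors are positive. Conditioning on the first step gives $v(s)=\sum_a\pi_k(a|s)\langle\phi(s,a),g\rangle$. The definition of $\rho_k$ gives $\langle\nu_0,v\rangle=\langle\rho_k,e^{-\kappa y}\rangle$.

The competitor is
$$w=w_k+x+y,\qquad\theta=\theta_k-\tfrac1\alpha\log g.$$
By (3) and Jensen's inequality for the probability vectors $\phi(s,a)$,
$$V^k_\theta(s)-V_k(s)=-\frac1\alpha\log\sum_a\pi_k(a|s)\,e^{\langle\phi(s,a),\log g\rangle}\ \ge\ -\frac1\alpha\log v(s). \tag{4}$$

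Concavity of the logarithm, applied to the definition of $g$, gives $\log g\ge-\alpha y+\gamma M\log v$. Combining this with (4),
$$\boldsymbol\delta^k_{w,\theta}-\boldsymbol\delta_k=x+y+\gamma M(V^k_\theta-V_k)+\tfrac1\alpha\log g\ \ge\ x.$$
By monotonicity and (3), the first term of $\mathcal G_k$ therefore changes by at least $L^\eta_{\lambda_k}(x)$.

By (4) and Jensen's inequality, the second term changes by
$$(1-\gamma)\langle\nu_0,V^k_\theta-V_k\rangle\ \ge\ -\frac1\kappa\log\langle\nu_0,v\rangle=L^\kappa_{\rho_k}(y).$$
The third term changes by $-\langle\hat\rho,x+y\rangle$. Adding the three changes proves the claim. ∎

## B Proof of Theorem 1

All the policies $\pi_k$ have full support, so their occupancy measures have the same support. Assumption 2 thus makes $\rho_0$ and every $\lambda_k$ positive, and the logarithms below are finite.

**Lemma 1.** *For every policy $\pi$,*
$$\mathcal G_k(w_k,\theta_k)=\langle\rho(\pi)-\hat\rho,w_k\rangle+\frac1\eta\Big\langle\rho(\pi),\log\frac{\lambda_k}{\rho_{k-1}}\Big\rangle+\frac1\alpha\Big\langle\mu_\pi,\log\frac{\pi_k}{\pi_{k-1}}\Big\rangle.$$

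*Proof.* By definition,
$$\frac1\eta\log\frac{\lambda_k}{\rho_{k-1}}=L^\eta_{\rho_{k-1}}(\boldsymbol\delta_k)\mathbf 1-w_k-\gamma MV_k+\theta_k,$$
$$\frac1\alpha\log\frac{\pi_k(a|s)}{\pi_{k-1}(a|s)}=V_k(s)-\langle\phi(s,a),\theta_k\rangle.$$
Average the first equation under $\rho(\pi)=\Phi^\top\mu_\pi$ and the second under $\mu_\pi$, and add. The terms in $\theta_k$ cancel. By $P=\Phi M$ and (1), the terms in $V_k$ sum to $(1-\gamma)\langle\nu_0,V_k\rangle$. ∎

For $\pi=\pi_{k-1}$ the last two terms in Lemma 1 are nonpositive. Since the critic's pair was arbitrary,
$$\mathcal G_k^\star\le\max_{w\in\mathcal W}\langle\rho_{k-1}-\hat\rho,w\rangle<\infty. \tag{5}$$

**Lemma 2.** *Let $\sigma=\max\{\eta,\kappa\}$. For all $u\in\mathcal W$ and $i\in[m]$,*
$$\text{(a)}\quad\langle\rho_k-\hat\rho,u\rangle\le\mathcal G_k^\star+\sqrt{2\kappa\epsilon_k},\qquad\qquad\text{(b)}\quad\log\frac{\lambda_k(i)}{\rho_k(i)}\le2\sqrt{\frac{\sigma\epsilon_k}\beta}.$$

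*Proof.* (a) For $t>0$, apply Proposition 1 with $x=0$ and $y=tu$. By (2), the resulting $\theta$ satisfies
$$\mathcal G_k(w_k+tu,\theta)\ge\mathcal G_k^\star-\epsilon_k+t\langle\rho_k-\hat\rho,u\rangle-\frac{\kappa t^2}2.$$
On the other hand, $\mathcal G_k$ is concave and vanishes at the origin, and $(w_k+tu)/(1+t)\in\mathcal W$. Hence
$$\mathcal G_k(w_k+tu,\theta)\le(1+t)\,\mathcal G_k\Big(\frac{w_k+tu}{1+t},\frac\theta{1+t}\Big)\le(1+t)\,\mathcal G_k^\star.$$
Together these give $\langle\rho_k-\hat\rho,u\rangle\le\mathcal G_k^\star+\epsilon_k/t+\kappa t/2$. Take the infimum over $t$.

(b) Apply Proposition 1 with $x=-y=\frac1{2\sigma}\log(\lambda_k/\rho_k)$. The cost weights remain $w_k$, so the competitor gains at most $\epsilon_k$. Since $L^r_p$ is nonincreasing in $r$,
$$\epsilon_k\ge L^\sigma_{\lambda_k}(x)+L^\sigma_{\rho_k}(-x)=-\frac2\sigma\log\big\langle\sqrt{\lambda_k},\sqrt{\rho_k}\big\rangle\ge\frac1\sigma\big\|\sqrt{\lambda_k}-\sqrt{\rho_k}\big\|_2^2.$$
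The last step uses $\log z\le z-1$. The same inequality and Assumption 2 now give
$$\log\frac{\lambda_k(i)}{\rho_k(i)}\le2\,\frac{\sqrt{\lambda_k(i)}-\sqrt{\rho_k(i)}}{\sqrt{\rho_k(i)}}\le2\sqrt{\frac{\sigma\epsilon_k}\beta}.\qquad∎$$

**Theorem 2 (Deterministic error propagation).** *Under Assumptions 1 and 2, every policy $\pi$ satisfies*
$$\frac1K\sum_{k=1}^K\Big(\max_{u\in\mathcal W}\langle\rho_k-\hat\rho,u\rangle-\langle\rho(\pi)-\hat\rho,w_k\rangle\Big)\le R_K(\pi).$$

*Proof.* In Lemma 2(a), write $\mathcal G^\star_k=\mathcal G_k(w_k,\theta_k)+\epsilon_k$ and insert Lemma 1. Then use Lemma 2(b) to replace $\lambda_k$ by $\rho_k$. The $k$th summand is at most
$$\frac1\eta\Big\langle\rho(\pi),\log\frac{\rho_k}{\rho_{k-1}}\Big\rangle+\frac1\alpha\Big\langle\mu_\pi,\log\frac{\pi_k}{\pi_{k-1}}\Big\rangle+C_0\sqrt{\epsilon_k}+\epsilon_k.$$
Summed over $k$, the two inner products telescope to $D(\rho(\pi)\|\rho_0)-D(\rho(\pi)\|\rho_K)$ and $\mathcal H(\pi\|\pi_0)-\mathcal H(\pi\|\pi_K)$. Drop the subtracted terms. ∎

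It remains to account for the expert data. The argument is standard, and for the simplex it follows [12].

**Lemma 3.** *For $n_{\rm E}$ and $H$ as in Theorem 1, with probability at least $1-\delta$,*
$$\langle\rho_{\rm E}-\hat\rho,w-u\rangle\le c_{\mathcal W}\,\varepsilon\qquad\text{for all }w,u\in\mathcal W.$$

*Proof.* Put $n=n_{\rm E}$ and write $\rho_{\rm E}-\hat\rho=b+\xi$, where $b=\rho_{\rm E}-\mathbb E\hat\rho$. Then $b\ge0$ and $\|b\|_1=\gamma^{H+1}\le\varepsilon$. The vector $\hat\rho$ is an average of $n$ independent nonnegative vectors of $\ell_1$-norm at most one.

For the simplex, Hoeffding's inequality for averages of independent $[0,1]$ variables [10] gives
$$\mathbb P\big(|\xi(i)|>\varepsilon/2\big)\le2e^{-n\varepsilon^2/2}\le\delta/m.$$
Outside these $m$ events, $\langle b,w-u\rangle$ and $\langle\xi,w-u\rangle$ are each at most $\varepsilon$.

For other $\mathcal W$ we use McDiarmid's inequality [11]. It says that a function of $n$ independent variables, each of which can change it by at most $h$, exceeds its mean by $r$ with probability at most $e^{-2r^2/(nh^2)}$. For $\|\xi\|_2$ we may take $h=\sqrt2/n$, and $\mathbb E\|\xi\|_2^2\le1/n$. With probability at least $1-\delta$, therefore,
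$$\|\xi\|_2\le\frac{1+\sqrt{\log(1/\delta)}}{\sqrt n}\le\sqrt{\frac{2\log(e/\delta)}n}\le\varepsilon.$$
Hence $\|b+\xi\|_2\le2\varepsilon$, and Cauchy–Schwarz gives the claim. ∎

*Proof of Theorem 1.* Let $\bar w=\frac1K\sum_kw_k\in\mathcal W$. By Theorem 2, for every $u\in\mathcal W$,
$$\langle\rho(\hat\pi_K)-\rho_{\rm E},u\rangle\le R_K(\pi^\star)+\langle\rho(\pi^\star)-\rho_{\rm E},\bar w\rangle+\langle\rho_{\rm E}-\hat\rho,\bar w-u\rangle.$$
The second term on the right is at most $d_{\mathcal C}(\pi^\star,\pi_{\rm E})\le0$. Lemma 3 bounds the third. ∎

## C Examples

These examples support the comparison in Section 4.1 and are not used in the proof.

All of them have an initial state $0$ and absorbing states $1,\dots,m$. For $i\ge1$ we set $\phi(i,a)=e_i$, and row $i$ of $M$ is the point mass at state $i$. Then $\rho(\pi)=\sum_a\pi(a|0)\phi(0,a)$. The feature covariance dominates $\gamma\operatorname{diag}\rho(\pi)$, so the eigenvalue assumption of [1] holds with some $\beta>0$ in every finite run below.

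If each $\phi(0,a)$ is a coordinate vector, the covariance equals $\operatorname{diag}\rho(\pi)$. In that case, with $z=(1-\gamma)\theta$,
$$\mathcal G_k(w,\theta)=L^\eta_{\rho_{k-1}}(w-z)+L^\kappa_{\rho_{k-1}}(z)-\langle\hat\rho,w\rangle. \tag{6}$$
The gradient in $z$ vanishes exactly when $z=\frac{\eta}{\eta+\kappa}w$ up to a multiple of $\mathbf 1$. So maximizers exist, and an exact critic step gives
$$\rho_k(i)\propto\rho_{k-1}(i)\exp\Big(-\frac{\eta\kappa}{\eta+\kappa}\,w_k(i)\Big). \tag{7}$$

**Example 1 (The order $\beta^{-1/2}$ is optimal).** Let $m=2$ and let $\mathcal W$ be the simplex. At state $0$, the expert's action has feature $e_1$ and the other $N-1\ge1$ actions have feature $e_2$. Suppose the critic always returns $(e_2,0)$. Then $\pi_k=\pi_0$, $\beta=1/N$ and $d_{\mathcal C}(\hat\pi_K,\pi_{\rm E})=1-\beta$.

Keeping only the second coordinate in each soft minimum of (6) gives
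$$\mathcal G_k^\star\le1+\Big(\frac1\eta+\frac1\kappa\Big)\log\frac1{1-\beta},\qquad\text{while}\qquad\mathcal G_k(e_2,0)=1-\frac1\eta\log\big(1+\beta(e^\eta-1)\big).$$
Thus $\epsilon_k=O(\beta)$ for fixed $\eta,\kappa$. Letting $K\to\infty$ and $\varepsilon\to0$ shows that any valid replacement for $C_0$ is $\Omega(\beta^{-1/2})$.

**Example 2 ($\log d$ cannot mean $\log m$).** In the same MDP take $N=\alpha=100$, $\eta=2$, $K=1$ and an exact critic. By (7), $\rho_1(1)\le e^2/100$, so $d_{\mathcal C}(\pi_1,\pi_{\rm E})>0.92$. However, $\frac{\log m}\eta+\frac{\log|\mathcal A|}\alpha<0.4$. The printed bound with $d=m$ therefore fails for $\varepsilon\le1/2$.

**Example 3 (The factor in front of $\varepsilon$ must exceed one).** Take $\delta=10^{-3}$, $m\le50$, $\gamma=1-\varepsilon^2$, and the smallest integers $n_{\rm E},H$ allowed in Theorem 1. Put $\tau=\gamma^{H+1}\le\varepsilon$. The entries of $\hat\rho$ sum to $1-\tau$, and $\tau/\varepsilon\to1$ as $\varepsilon\to0$.

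Suppose $\rho_{\rm E}(1)=0.9$. Then $\hat\rho(1)=(1-\tau)X/n_{\rm E}+O(\varepsilon^2)$ with $X\sim\mathrm{Bin}(n_{\rm E},0.9)$. Consider the event
$$F=\{0.9-\hat\rho(1)\ge1.05\,\varepsilon\}.$$
By the central limit theorem, with $Z$ standard normal,
$$\lim_{\varepsilon\to0}\mathbb P(F)=\mathbb P\Big(Z\ge\tfrac12\sqrt{2\log(2m/\delta)}\Big)\ge\mathbb P(Z\ge2.4)>0.008.$$
Fix a small $\varepsilon$ with $\mathbb P(F)>\delta$, and work on $F$.

*The simplex.* Let $m=3$, with two actions whose features at state $0$ are $(0.9,\,0,\,0.1)$ and $(0.9,\,2.1\varepsilon,\,0.1-2.1\varepsilon)$. The expert plays the first. The entries of $\rho_0-\hat\rho$ sum to $\tau$ and the second equals $1.05\varepsilon$, so the first is the largest.

The pair $(e_1,e_1/(1-\gamma))$ has $\boldsymbol\delta=0$ and objective value $0.9-\hat\rho(1)$, so it is an exact maximizer by (5). It leaves the policy unchanged. An exact critic may therefore return it at every iteration, giving $d_{\mathcal C}(\hat\pi_K,\pi_{\rm E})=1.05\varepsilon$ for all $K$.

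*The ball.* Let $m=50$, with actions whose features at state $0$ are $e_1,\dots,e_m$. The expert plays the first with probability $0.9$. The point of the simplex nearest to $\hat\rho$ is $q=\hat\rho+\frac\tau m\mathbf 1$.

With an exact critic, Theorem 2 applied to a policy with $\rho(\pi)=q$ gives $\|\rho(\hat\pi_K)-\hat\rho\|_2\le\|q-\hat\rho\|_2+O(1/K)$. Hence $\rho(\hat\pi_K)\to q$, and
$$d_{\mathcal C}(\hat\pi_K,\pi_{\rm E})\to\|q-\rho_{\rm E}\|_2\ge0.9-q(1)\ge1.03\,\varepsilon.$$

In both cases the printed bound tends to $\varepsilon$ as $K\to\infty$, for any fixed $d$. It therefore fails with probability greater than $\delta$ once $K$ is large.
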